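# WEIGHT DECAY SELECTS WICK INTERACTIONS BY DEGREE, HARMONICITY, AND NONLOCALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network that reads a rough field needs diverging weights to represent a fixed interaction, so even vanishing weight decay can change what it learns. For pointwise ReLU networks of depth $L$, the sharp consistency condition was known for the Wick cube of a scalar Gaussian free field. It is $\lambda_\varepsilon C_\varepsilon^{3/L}\to0$, where $\lambda_\varepsilon$ is the penalty strength and $C_\varepsilon$ the input variance. We determine the threshold for every square-integrable local interaction in any number of channels. Trace components of degree $n$ cost $C_\varepsilon^{n/L}$, while harmonic components cost $C_\varepsilon^{(n-1)/L}$, except for odd degrees at depth two. For even or odd targets we also identify the learned predictor at each threshold. The scalar cube has the exact asymptotic cost $L(72\pi C_\varepsilon^3)^{1/L}$, and its learned coefficient jumps to zero when $L\ge3$. Finally, we treat Fourier neural operators with a fixed set of modes. For $L\ge3$ they have the single threshold $\lambda_\varepsilon C_\varepsilon^{1/L}\to0$ for all translation-equivariant targets outside an explicit subspace. When this product diverges, they learn the Galerkin truncation of a Wick interaction.

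## 1 INTRODUCTION

Refining the input of an operator-learning problem should bring the learned model closer to the physical one. For a two-dimensional Gaussian free field, refinement also sends the pointwise variance $C_\varepsilon$ to infinity. Anonymous (2026, Theorem 6.4) shows that a pointwise ReLU network, or *channel network*, of depth $L$ then needs squared weights of order $C_\varepsilon^{3/L}$ to represent the scalar Wick cube. Weight decay recovers this target precisely when $\lambda_\varepsilon C_\varepsilon^{3/L}\to0$.

That theorem concerns one interaction of one channel. It determines the cost up to constants, leaves the critical predictor unidentified, and excludes the nonlocal layers of a neural operator. We address each of these restrictions. For a homogeneous Wick polynomial of degree $n\ge2$, our thresholds are as follows.

| Architecture | Interaction | Consistent exactly when |
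|---|---|---|
| Channel network, $L\ge2$ | not harmonic | $\lambda_\varepsilon C_\varepsilon^{n/L}\to0$ |
| Channel network, $L\ge3$ or $n$ even | harmonic | $\lambda_\varepsilon C_\varepsilon^{(n-1)/L}\to0$ |
| Channel network, $L=2$ and $n$ odd | harmonic | $\lambda_\varepsilon C_\varepsilon^{n/2}\to0$ |
| Fourier neural operator, $L\ge3$ | any | $\lambda_\varepsilon C_\varepsilon^{1/L}\to0$ |

The earlier threshold is the first row with one channel and $n=3$.

The channel laws come from the *intercept* $\mathcal If=f-x\cdot\nabla f$, the constant term of the active affine piece of $f$. It is bounded independently of the input scale. If $[f]_m$ denotes the degree-$m$ Hermite coefficient, viewed as a homogeneous polynomial, then

$$[\mathcal If]_m=(1-m)[f]_m-\Delta[f]_{m+2}.\tag{1}$$

Biases must therefore pay for the Laplacian of an interaction. Harmonic interactions can instead use the input amplitude $\sqrt{C_\varepsilon}$. Identity (1) also yields the constant $72\pi$.

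Fourier layers behave differently. Spatial averages of hidden units contain information about every input frequency, attenuated by $C_\varepsilon^{-1/2}$. Undoing this one attenuation suffices for any equivariant target. We prove that it is also necessary outside an explicit subspace, uniformly over width.

Section 3 defines the problem. Sections 4 and 5 give the channel laws away from and at the thresholds, and Section 6 treats Fourier layers. Appendices A–D contain the proofs.

## 2 RELATED WORK

The learning problem and the link between consistency and realization cost are due to Anonymous (2026). Representation costs of ReLU networks are studied by Bach (2017), Boursier & Flammarion (2023), Ongie & Parhi (2026), and Nakhleh & Nowak (2026). Tang et al. (2020) and Bamberger et al. (2023) describe what bias-free networks approximate. Lanthaler et al. (2023) prove universality of neural operators with finitely many modes. We determine which of these expressible targets survive weight decay as the input variance diverges. Appendix E attributes the ideas used in the proofs.

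## 3 LEARNING A FIXED INTERACTION OF A ROUGH FIELD

### 3.1 FIELDS, NETWORKS, AND THE OBJECTIVE

Give $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$ its normalized measure $\mu$, and write $\hat v(k)=\int ve^{-ik\cdot x}d\mu$. Let $X=(X_1,\dots,X_d)$ have independent centered Gaussian components with covariance $(1-\Delta_x)^{-1}$, realized on $\Omega=H^{-1}(\mathbb T^2;\mathbb R^d)$. Put

$$X_\varepsilon=e^{\varepsilon^2\Delta_x/2}X,\qquad C=C_\varepsilon=\sum_{k\in\mathbb Z^2}\frac{e^{-\varepsilon^2|k|^2}}{1+|k|^2}\asymp\log\frac1\varepsilon,\qquad S=e^{\Delta_x}.$$

Norms of random fields are taken in $\mathbb H=L^2(\Omega\times\mathbb T^2)$.

A channel network $f_\theta:\mathbb R^d\to\mathbb R$ has $L\ge2$ affine layers $(W_j,b_j)$ separated by ReLUs. Its prediction and penalty are

$$N_{\varepsilon,\theta}=Sf_\theta(X_\varepsilon),\qquad P(\theta)=\sum_{j=1}^L\big(\|W_j\|_{\rm F}^2+|b_j|^2\big).$$

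For a fixed target $Y\in\mathbb H$, we minimize

$$J_\varepsilon(\theta)=\tfrac12\|N_{\varepsilon,\theta}-Y\|^2+\tfrac{\lambda_\varepsilon}2P(\theta)\tag{2}$$

over all parameters and all finite hidden widths. Limits are along a sequence $\varepsilon\downarrow0$, and always $0<\lambda_\varepsilon\to0$.

A sequence $\theta_\varepsilon$ *recovers* $Y$ if its predictions converge to $Y$. It is *near-minimizing* if $J_\varepsilon(\theta_\varepsilon)-\inf J_\varepsilon\to0$. Learning is *consistent* if every near-minimizing sequence recovers $Y$. Whenever a consistency condition below fails, the proof shows that no near-minimizing sequence recovers $Y$.

### 3.2 LOCAL INTERACTIONS

Let $\mathcal P_n$ be the homogeneous polynomials of degree $n$ on $\mathbb R^d$, and let $\Delta$ act on this channel variable. For a centered Gaussian vector $G$ with covariance $vI$, write ${:}p(G){:}=(e^{-v\Delta/2}p)(G)$. With $Z\sim\gamma=N(0,I_d)$, equip $\mathcal P_n$ with

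$$\langle p,q\rangle=\mathbb E[{:}p(Z){:}\,{:}q(Z){:}]=p(\partial)q.$$

Multiplication by $|z|^2$ is adjoint to $\Delta$. This gives the orthogonal splitting into *harmonic* and *trace* polynomials,

$$\mathcal P_n=\mathcal H_n\oplus\mathcal T_n,\qquad\mathcal H_n=\ker\Delta,\qquad\mathcal T_n=|z|^2\mathcal P_{n-2}.$$

Each $g\in L^2(\gamma)$ has a Hermite expansion $g(Z)=\sum_n{:}[g]_n(Z){:}$ with $[g]_n\in\mathcal P_n$. We say that $g$ has *leading term* $q\in\mathcal P_n$ if $[g]_n=q$ and $[g]_m=0$ for $m<n$.

For $p\in\mathcal P_n$, the fields $F_\varepsilon(p)=S{:}p(X_\varepsilon){:}$ converge in $\mathbb H$ to a limit $F(p)$. Different degrees are orthogonal, and $\|F(p)\|^2=\alpha_n\|p\|^2$ with $1\le\alpha_n<\infty$ (Appendix A.1). The space $\mathbb H_{\rm loc}$ of *local interactions* is the closed span of all the $F(p)$. Its elements may involve infinitely many degrees.

## 4 WHAT CHANNEL NETWORKS LEARN

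### 4.1 THE ORDER OF AN INTERACTION

We regroup polynomials by cost. For $s\ge0$, with $\mathcal A_{-1}=\{0\}$, define

$$\mathcal A_s=\begin{cases}\{0\},&L=2\text{ and }s\in\{2,4,6,\dots\},\\ \mathcal H_{s+1},&\text{otherwise},\end{cases}\qquad\mathcal B_s=\mathcal P_s\ominus\mathcal A_{s-1}.\tag{3}$$

Thus $\mathcal B_s=\mathcal T_s$, except that $\mathcal B_s=\mathcal P_s$ when $L=2$ and $s\ge3$ is odd. The interactions of *order* $s$ form the finite-dimensional space

$$\mathcal E_s=F(\mathcal B_s)\oplus F(\mathcal A_s),\qquad\text{and}\qquad\mathbb H_{\rm loc}=\bigoplus_{s\ge0}\mathcal E_s.$$

Write $Y_s$ for the projection of $Y$ onto $\mathcal E_s$. The subscripts $\le s$ and $<s$ denote the corresponding sums.

### 4.2 A SHARP LAW FOR EVERY LOCAL TARGET

**Theorem 4.1 (Selection by order).** *Fix $d\ge1$, $L\ge2$, and $Y\in\mathbb H_{\rm loc}$.*

*(a) If $s\ge1$ and $Y_s\ne0$, every recovery sequence has $\liminf C_\varepsilon^{-s/L}P>0$. If $Y=Y_{\le s}$, some recovery sequence of fixed width has $P=O(C_\varepsilon^{s/L})$.*

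*(b) Learning is consistent if and only if*

$$\boxed{\lambda_\varepsilon C_\varepsilon^{s/L}\to0\quad\text{for every }s\text{ with }Y_s\ne0.}$$

*(c) If $s\ge0$, $\lambda_\varepsilon C_\varepsilon^{s/L}\to0$, and $\lambda_\varepsilon C_\varepsilon^{(s+1)/L}\to\infty$, all near-minimizing predictions converge to $Y_{\le s}$.*

The proof is in Appendix B. In particular, a nonpolynomial local interaction is recovered exactly when $\lambda_\varepsilon$ decays faster than every power of $C_\varepsilon^{-1}$, whatever the depth.

Weight decay can also introduce couplings that the target lacks. Take $d\ge2$, $L\ge3$, and $C_\varepsilon^{-3/L}\ll\lambda_\varepsilon\ll C_\varepsilon^{-2/L}$. The interaction $z_1^3$ is learned as

$$z_1^3-\tfrac3{d+2}|z|^2z_1,$$

which involves $d-1$ channels independent of the target.

## 5 EXACT COSTS DETERMINE THE CRITICAL PREDICTOR

### 5.1 THE LIMITING PENALTY

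Two costs survive rescaling, and neither depends on the cutoff. Let $Q(\theta)=P(\theta)-\|W_1\|_{\rm F}^2$ and set

$$\begin{aligned}\Gamma_{\mathcal A}(q)&=\inf\{P(\theta):\ b_1=\dots=b_L=0,\ f_\theta\text{ has leading term }q\},&&q\in\mathcal A_s,\\ \Gamma_{\mathcal B}(q)&=\inf\{Q(\theta):\ b_2=\dots=b_L=0,\ f_\theta\text{ has leading term }q\},&&q\in\mathcal P_s.\end{aligned}\tag{4}$$

Both are finite by Lemma B.3.

**Theorem 5.1 (Exact cost and critical limit).** *Let $s\ge1$, and let $(\mathcal D,\Gamma)$ be $(\mathcal A_s,\Gamma_{\mathcal A})$ or $(\mathcal B_s,\Gamma_{\mathcal B})$. Suppose $Y\in\mathbb H_{\rm loc}$ has $Y_s=F(q_*)$ with $q_*\in\mathcal D$.*

*(a) If $Y=Y_{\le s}$, every recovery sequence has $\liminf C_\varepsilon^{-s/L}P\ge\Gamma(q_*)$, and some recovery sequence has $C_\varepsilon^{-s/L}P\to\Gamma(q_*)$.*

*(b) If $\lambda_\varepsilon C_\varepsilon^{s/L}\to\tau\in(0,\infty)$, every near-minimizing sequence has precompact predictions. The cluster points of such sequences are exactly the fields*

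$$Y_{<s}+F(q),\qquad q\in\operatorname*{arg\,min}_{r\in\mathcal D}\ \big\{\|F(r-q_*)\|^2+\tau\Gamma(r)\big\}.\tag{5}$$

The spaces $\mathcal A_s$ and $\mathcal B_s$ have opposite parity. The hypothesis therefore holds at every order for each target that is even or odd in $X$. It also holds for every local target when $d=1$.

### 5.2 THE CUBIC CONSTANT AND AN ABRUPT TRANSITION

**Theorem 5.2 (The cubic cost).** *Let $q\in\mathcal P_3$ and write $\Delta q=6\,u\cdot z$. If $L\ge3$ or $d=1$, then*

$$\boxed{\Gamma_{\mathcal B}(q)=L\,(72\pi|u|^2)^{1/L}.}\tag{6}$$

*If $L=2$, then $\Gamma_{\mathcal B}(q)=12\sqrt{2\pi}\,\|q\|_*$ for every $d$, where*

$$\|q\|_*=\inf\Big\{\sum_i|a_i|:\ q=\sum_ia_i(e_i\cdot z)^3,\ |e_i|=1\Big\}$$

*is the symmetric tensor nuclear norm.*

The least cost of recovering the scalar cube is thus $(1+o(1))L(72\pi C_\varepsilon^3)^{1/L}$. At depth two, the critical predictor for a cubic is a proximal map of the nuclear norm. Under (6), it can be computed explicitly.

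**Corollary 5.3 (The learned cubic at the threshold).** *Assume $L\ge3$ or $d=1$. Let $Y=F(p)$, where $p\in\mathcal P_3$ has harmonic part $p_{\rm H}$, trace part $p_{\rm T}$, and $\Delta p=6u\cdot z\ne0$. Suppose $\lambda_\varepsilon C_\varepsilon^{3/L}\to\tau\in(0,\infty)$. With $0^0=1$, put*

$$\nu=\frac{\tau L(72\pi|u|^2)^{1/L}}{\|F(p_{\rm T})\|^2},\qquad m_L=\frac{L-2}{L-1},\qquad\nu_L=\frac L{L-1}\,m_L^{1-2/L}.$$

*If $\nu>\nu_L$, near-minimizing predictions converge to $F(p_{\rm H})$. If $\nu<\nu_L$, they converge to $F(p_{\rm H}+mp_{\rm T})$, where $m$ is the unique solution in $(m_L,1)$ of*

$$L(1-m)\,m^{1-2/L}=\nu.$$

*If $\nu=\nu_L$, the possible cluster values of $m$ are $0$ and $m_L$.*

Consider the scalar cube with $L=3$ and $\lambda_\varepsilon=\kappa/C_\varepsilon$, a case previously known only to be inconsistent. The interaction is erased when $\kappa>\|Y\|^2/(1152\pi)^{1/3}$. For every $\kappa$ below this value, more than half of its coefficient survives. Appendix C proves the results of this section.

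## 6 FOURIER LAYERS HAVE A SINGLE THRESHOLD

### 6.1 OPERATORS AND EQUIVARIANT TARGETS

Fix a finite symmetric set $\Lambda\subset\mathbb Z^2$ containing $0$, $(\pm1,0)$, and $(0,\pm1)$. Add to each layer the spectral term of Li et al. (2021):

$$v_0=X_\varepsilon,\qquad v_j=\sigma_j(W_jv_{j-1}+R_jv_{j-1}+b_j),\qquad(R_jv)(x)=\sum_{k\in\Lambda}R_j(k)\hat v(k)e^{ik\cdot x}.\tag{7}$$

Here $R_j(-k)=\overline{R_j(k)}$ and the biases are constant in $x$. The map $\sigma_j$ is the ReLU for $j<L$ and the identity for $j=L$. In (2) we now use $N_{\varepsilon,\theta}=Sv_L$ and add $\sum_{j,k}\|R_j(k)\|_{\rm F}^2$ to $P$.

Targets no longer need to be local. Let

$$\mathbb H_{\rm eq}=\{Y:\ Y(x)=y(X(\cdot+x))\text{ for some }y\in L^2(\Omega)\}.$$

This closed subspace of $\mathbb H$ consists of all square-integrable translation-equivariant operators, and it contains $\mathbb H_{\rm loc}$. Split $X=U+V$, where $U$ contains the modes in $\Lambda$, and define

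$$\mathcal G_\Lambda=\{Y\in\mathbb H_{\rm eq}:Y\text{ is a function of }U\}\ \oplus\ \{S(a\cdot V):a\in\mathbb R^d\}.$$

### 6.2 THE THRESHOLD DOES NOT DEPEND ON THE DEGREE

**Theorem 6.1 (Selection by Fourier neural operators).** *Fix $d\ge1$, $L\ge3$, and $Y\in\mathbb H_{\rm eq}$.*

*(a) There is a constant $K=K(d,L,\Lambda)$ such that, for small $\varepsilon$ and all widths and parameters,*

$$\operatorname{dist}(N_{\varepsilon,\theta},\mathcal G_\Lambda)\le K(1+P(\theta))^{L/2}C_\varepsilon^{-1/2}.\tag{8}$$

*(b) If $Y\in\mathcal G_\Lambda$, learning is always consistent. If $Y\notin\mathcal G_\Lambda$, it is consistent if and only if*

$$\boxed{\lambda_\varepsilon C_\varepsilon^{1/L}\to0.}$$

*(c) If $\lambda_\varepsilon C_\varepsilon^{1/L}\to\infty$, near-minimizing predictions converge to the orthogonal projection of $Y$ onto $\mathcal G_\Lambda$.*

**Corollary 6.2 (Galerkin truncation).** *Let $0\ne p\in\mathcal P_n$ with $n\ge2$. Then $F(p)\notin\mathcal G_\Lambda$, and the limit in Theorem 6.1(c) is $S{:}p(U){:}$.*

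In this regime the operator discards all interactions involving unretained modes. It also replaces the counterterms by those of the truncated field. The restrictions to $L\ge3$ and to a fixed mode set are both needed.

**Proposition 6.3 (Depth two and growing mode sets).** *(a) For $L=2$ and $Y=F(p)$ with $0\ne p\in\mathcal P_3$, model (7) is consistent if and only if $\lambda_\varepsilon C_\varepsilon^{3/2}\to0$.*

*(b) If $L\ge2$ and the sets $\Lambda_\varepsilon$ increase to $\mathbb Z^2$, however slowly, learning is consistent for every $Y\in\mathbb H_{\rm eq}$ and every vanishing schedule.*

Appendix D proves these three statements.

## 7 DISCUSSION AND CONCLUSION

The exponent $3/L$ belongs to a hierarchy specific to pointwise networks. Their cost depends on degree and harmonicity, and between thresholds weight decay acts as an orthogonal projection. Five Fourier modes and two hidden layers replace the hierarchy by the exponent $1/L$.

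The results concern global near-minimizers of the population objective. They make no claim about training algorithms, and the limits are approached slowly because $C_\varepsilon$ grows logarithmically. We do not identify the critical predictor for Fourier layers, or for channel targets whose critical component involves both $\mathcal A_s$ and $\mathcal B_s$. The consistency criteria do cover both cases. We evaluate the limiting penalty in closed form only in Theorem 5.2.

---

In the appendices, $\varepsilon$ is small and $M=1+\sqrt P$. Constants $K$ may change between lines but never depend on the cutoff or on the widths and weights being bounded. We write $\phi,\Phi$ for the standard normal density and distribution function.

## A GAUSSIAN AND NETWORK PRELIMINARIES

### A.1 Wick features and a smoothing estimate

The cross-covariance $G_{\varepsilon,\delta}$ of one channel at two cutoffs has Fourier coefficients $e^{-(\varepsilon^2+\delta^2)|k|^2/2}(1+|k|^2)^{-1}$. They are dominated by a sequence lying in every $\ell^r$ with $r>1$. By Hausdorff–Young, $G_{\varepsilon,\delta}$ is bounded and convergent in every $L^n(\mathbb T^2)$, $n<\infty$, as the cutoffs vanish. This remains true after deleting finitely many modes.

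Let $h$ be the bounded kernel of $S^2$. By Wick's formula (Janson, 1997), different degrees are orthogonal, and for $p,q\in\mathcal P_n$,

$$\langle F_\varepsilon(p),F_\delta(q)\rangle=\langle p,q\rangle\int hG_{\varepsilon,\delta}^n\,d\mu.$$

Hence $F_\varepsilon(p)$ is Cauchy, and

$$\alpha_n=\sum_{k_1,\dots,k_n}e^{-2|k_1+\dots+k_n|^2}\prod_j(1+|k_j|^2)^{-1}<\infty.\tag{A.1}$$

At a positive cutoff the analogous sum has nonnegative terms, and its zero tuple contributes $1$. Thus $\|F_\varepsilon(p)\|\ge\|p\|$.

For the next lemma, $\Lambda$ is any fixed finite symmetric set, possibly empty. Split $X_\varepsilon=U_\varepsilon+V_\varepsilon$ accordingly. Let $c=C-O(1)$ be the variance of a channel of $V_\varepsilon$, and put $Z_\varepsilon=V_\varepsilon/\sqrt c$. This field is independent of $U$.

A vector field $g(x)=\Psi(x,U,Z_\varepsilon(x))$ has *rank at least $n$* if $\Psi(x,U,\cdot)$ has no Hermite components of degree below $n$.

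**Lemma A.1 (Smoothing by rank).** *If $g$ has rank at least $n\ge1$, then*

$$\|Sg\|^2+\sup_k\mathbb E|\hat g(k)|^2\le K_nc^{-n}\|g\|^2,$$

*with $K_n$ independent of the dimension of $g$.*

*Proof.* Let $\rho$ be the covariance of a channel of $Z_\varepsilon$, and put $m(x)^2=\mathbb E[|g(x)|^2\mid U]$. Mehler's formula and Cauchy–Schwarz give

$$\big|\mathbb E[g(x)\cdot g(y)\mid U]\big|\le|\rho(x-y)|^nm(x)m(y).$$

Integrating and applying Young's inequality yields $\mathbb E|\hat g(k)|^2\le\|g\|^2\int|\rho|^nd\mu\le K_nc^{-n}\|g\|^2$. Summing against $e^{-2|k|^2}$ bounds $\|Sg\|^2$. □

### A.2 Operations on networks

We use three operations, for both architectures.

- **Scaling.** For $t>0$, multiply the linear part of every layer by $t^{1/L}$, and $b_j$ by $t^{j/L}$. The output is multiplied by $t$. For $t\le1$, the penalty is multiplied by at most $t^{2/L}$. If $b_2=\dots=b_L=0$, the factor is exactly $t^{2/L}$ for every $t$, for both $P$ and $Q$. Changing the output sign is free.
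- **Addition.** Placing networks without output bias in parallel adds their outputs and their costs.
- **Padding.** Identity layers inserted after the last hidden layer increase the depth without changing the output.

We also use the following density theorem.

**(H)** *For every probability measure $\varrho$ on $\mathbb R^m$, the bounded functions of the form $\sum_ra_r(w_r\cdot\zeta+\beta_r)_+$ are dense in $L^2(\varrho)$.*

This is Theorem 1 of Hornik (1991), applied to the bounded nonconstant activation $t_+-(t-1)_+$.

### A.3 From costs to learning

Comparison with the zero network shows that near-minimizers have bounded predictions and $P=O(1/\lambda_\varepsilon)$.

**Lemma A.2 (Selection).** *Let $N_\varepsilon$ be the predictions of a near-minimizing sequence.*

*(i) If $N_\varepsilon\to Y$, then $\lambda_\varepsilon P\to0$.*

*(ii) Let $\mathcal V\subset\mathbb H$ be a closed subspace with orthogonal projection $\Pi$. Suppose each element of a dense subset of $\mathcal V$ has a recovery sequence with $\lambda_\varepsilon P\to0$. If $Y\in\mathcal V$ or $\operatorname{dist}(N_\varepsilon,\mathcal V)\to0$, then $N_\varepsilon\to\Pi Y$.*

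*Proof.* Part (i) is the scaling argument of Anonymous (2026). Comparison with the network scaled by $t<1$ gives $\limsup\lambda_\varepsilon P\le(1-t)^2\|Y\|^2/(1-t^{2/L})$. Let $t\uparrow1$.

For (ii), comparison with the given recovery sequences yields $\limsup\|N_\varepsilon-Y\|\le\|Y-\Pi Y\|$. This settles the case $Y\in\mathcal V$. In the other case, combine it with

$$\|N_\varepsilon-Y\|^2=\|N_\varepsilon-\Pi Y\|^2+\|Y-\Pi Y\|^2+o(1).\qquad\square$$

## B THE CHANNEL SELECTION LAW

### B.1 The intercept barrier

Deleting $b_j$ changes $f_\theta$ uniformly by at most $|b_j|\prod_{i>j}\|W_i\|_{\rm F}$, because the ReLU is $1$-Lipschitz. Let $\theta^0$ be $\theta$ with all biases deleted.

Almost every input has a neighborhood on which the diagonal activation matrices $D_j$, with entries in $\{0,1\}$, are constant. There,

$$\mathcal If_\theta=b_L+\sum_{j<L}W_LD_{L-1}W_{L-1}\cdots W_{j+1}D_jb_j.\tag{B.1}$$

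Consequently,

$$|f_\theta-f_{\theta^0}|\le LM^L,\qquad|f_\theta(x)|\le M^L(|x|+L),\qquad|\mathcal If_\theta|\le LM^L.\tag{B.2}$$

To prove (1) for a Lipschitz function $f$, put $\bar f(y)=\mathbb Ef(y+Z)$. Gaussian averaging inverts $e^{-\Delta/2}$ on polynomials, so $[f]_m$ is the degree-$m$ Taylor term of $\bar f$. Gaussian integration by parts gives

$$\overline{\mathcal If}(y)=\bar f(y)-\mathbb E[(y+Z)\cdot\nabla f(y+Z)]=\bar f(y)-y\cdot\nabla\bar f(y)-\Delta\bar f(y).$$

Comparing Taylor terms proves (1).

For a channel network, set

$$g(z)=f_\theta(\sqrt Cz),\qquad p_n=C^{-n/2}[g]_n.\tag{B.3}$$

Then $N_{\varepsilon,\theta}=\sum_nF_\varepsilon(p_n)$ is an orthogonal sum. In particular, $\|p_n\|\le\|N_{\varepsilon,\theta}\|$.

**Lemma B.1 (Coefficient barrier).** *For $s\ge1$, the orthogonal projections of these coefficients satisfy*

$$\|\Pi_{\mathcal B_s}p_s\|+\|\Pi_{\mathcal A_s}p_{s+1}\|\le K\big(M^LC^{-s/2}+\|N_{\varepsilon,\theta}\|/C\big).$$

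*Proof.* By (B.2), $\|g\|_{L^2(\gamma)}\le KM^L\sqrt C$. Hence $\|p_{s+1}\|\le KM^LC^{-s/2}$, which handles $\mathcal A_s$.

The space $\mathcal B_1$ is zero. For $s\ge2$, identity (1) gives

$$\Delta p_s=(3-s)C^{-1}p_{s-2}-C^{-s/2}[\mathcal Ig]_{s-2}.$$

Since $\mathcal Ig(z)=(\mathcal If_\theta)(\sqrt Cz)$, the coefficient $[\mathcal Ig]_{s-2}$ has norm at most $LM^L$. The Laplacian vanishes on $\mathcal H_s$ and is injective on $\mathcal T_s$. This proves the bound when $\mathcal B_s=\mathcal T_s$.

In the remaining case, $L=2$ and $s\ge3$ is odd. Because $t_+=(t+|t|)/2$, the function $f_{\theta^0}$ is linear plus even and contributes nothing to $p_s$. The first bound in (B.2) gives $\|p_s\|\le KM^LC^{-s/2}$. □

**Lemma B.2 (Compactness).** *Let $s\ge1$. Bounded predictions with $P=O(C^{s/L})$ are precompact, with cluster points in $\mathcal E_{\le s}$. If $P=o(C^{s/L})$, the cluster points lie in $\mathcal E_{<s}$. Along a convergent subsequence, each $p_n$ with $n\le s+1$ converges to the corresponding coefficient of the limit.*

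*Proof.* The part of $g$ of Hermite degree at least $s+2$ has norm $O(C^{(s+1)/2})$. By Lemma A.1 with $\Lambda=\varnothing$, it contributes $O(C^{-1/2})$ to the prediction. The remaining coefficients are bounded in a finite-dimensional space, so

$$N_\varepsilon=\sum_{n\le s+1}F(p_n)+o(1).$$

This proves precompactness and the last claim.

The only component of this sum outside $\mathcal E_{\le s}$ comes from $\Pi_{\mathcal B_{s+1}}p_{s+1}$. It tends to zero by Lemma B.1 at order $s+1$. If $P=o(C^{s/L})$, the same lemma at order $s$ also removes the component in $\mathcal E_s$. □

### B.2 Recovery from fixed profiles

**Lemma B.3 (Profiles).** *Every $q\in\mathcal P_s$ is the leading term of a depth-$L$ network with $b_2=\dots=b_L=0$. Every $q\in\mathcal A_s$ is the leading term of a bias-free depth-$L$ network.*

*Proof.* Both network classes are vector subspaces of $L^2(\gamma)$. The map $\psi\mapsto([\psi]_m)_{m\le n}$ is continuous and has finite rank, so a subspace and its closure have the same image. It therefore suffices to find each profile in the closure of its class. The first claim follows from (H) and padding.

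For the second, let $q\in\mathcal A_s$ be nonzero, $n=s+1$, and $\psi(z)=|z|^{1-n}q(z)$. On the sphere, $q$ is orthogonal to all polynomials of degree below $n$. Hence $[\psi]_m=0$ for $m<n$. For $r\in\mathcal P_n$, polar coordinates give

$$\langle[\psi]_n,r\rangle=\mathbb E[\psi r]=\kappa\,\mathbb E[qr]=\kappa\langle q,r\rangle,\qquad\kappa=\frac{\mathbb E|Z|^{n+1}}{\mathbb E|Z|^{2n}}>0.$$

Thus $\psi/\kappa$ has leading term $q$. It remains to place $\psi$ in the closure of the bias-free class.

Every continuous positively $1$-homogeneous function can be approximated within $\delta|z|$, for any $\delta>0$, by a bias-free ReLU network with two hidden layers (Tang et al., 2020; Bamberger et al., 2023). With padding, this covers $L\ge3$.

If $L=2$, either $n=1$ and $\psi$ is linear, or $n$ is even and $d\ge2$. In the latter case the Funk–Hecke formula (Groemer, 1996) gives a constant $\kappa'$ such that

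$$\int_{\mathbb S^{d-1}}|e\cdot z|\,q(e)\,de=\kappa'\psi(z).$$

Let $H_n$ be the probabilists' Hermite polynomial. Pairing the left side with $q$ in $L^2(\gamma)$ gives $\mathbb E[|Z_1|H_n(Z_1)]\int q^2de$. The expectation equals $2\phi(0)H_{n-2}(0)$, which is nonzero for even $n$. So $\kappa'\ne0$, and $\psi$ lies in the closed span of the functions $|e\cdot z|$. □

If a fixed network $\psi$ has leading term $q\in\mathcal P_n$, Lemma A.1 at rank $n+1$ gives

$$\big\|S[C^{n/2}\psi(X_\varepsilon/\sqrt C)]-F_\varepsilon(q)\big\|=O(C^{-1/2}).\tag{B.4}$$

For a bias-free profile of $q\in\mathcal A_s$, the rescaled function is $C^{s/2}\psi$. For a profile of $q\in\mathcal B_s$, divide $W_1$ by $\sqrt C$ and scale the output by $C^{s/2}$. In terms of the profile's parameters, the respective penalties are

$$C^{s/L}P\qquad\text{and}\qquad C^{s/L}\big(Q+\|W_1\|_{\rm F}^2/C\big).\tag{B.5}$$

*Proof of Theorem 4.1.* Adding finitely many rescaled profiles proves the upper bound in (a). If a recovery sequence had $P=o(C^{s/L})$ along a subsequence, Lemma B.2 would give $Y\in\mathcal E_{<s}$. This proves the lower bound.

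Necessity in (b) follows from (a) and Lemma A.2(i). For sufficiency, apply Lemma A.2(ii) to the closed span of the $Y_s$. Each finite combination of them is recovered with $\lambda_\varepsilon P\to0$.

In (c), near-minimizers have $P=O(1/\lambda_\varepsilon)=o(C^{(s+1)/L})$. Lemma B.2 gives $\operatorname{dist}(N_\varepsilon,\mathcal E_{\le s})\to0$. Apply Lemma A.2(ii) with $\mathcal V=\mathcal E_{\le s}$. □

## C CRITICAL LIMITS AND EXACT CONSTANTS

### C.1 The limiting lower bound

**Lemma C.1.** *Let $s$ and $(\mathcal D,\Gamma)$ be as in Theorem 5.1. Suppose $P=O(C^{s/L})$ and the predictions converge to a field whose projection onto $F(\mathcal D)$ is $F(q)$. Then $\liminf C^{-s/L}P\ge\Gamma(q)$.*

*Proof.* We first note that small coefficient errors are cheap to remove. Suppose the functions $\psi_\varepsilon$ belong to one of the two network classes in (4) and the vectors $([\psi_\varepsilon]_m)_{m\le n}$ converge. Their limit lies in the finite-dimensional image of that class. Fix networks whose images form a basis of it. Adding $o(1)$ multiples of these networks makes the coefficients equal to their limits, at additional cost $o(1)$.

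Use the notation (B.3), write $p_n^*=\lim p_n$ as in Lemma B.2, and put $\delta=C^{-s/(2L)}$.

*Case $\mathcal D=\mathcal B_s$.* The function $C^{-s/2}g$ has first weight matrix $\delta\sqrt CW_1$, later weight matrices $\delta W_j$, and biases $\delta^jb_j$. The later weights are bounded, and $\delta^jb_j\to0$ for $j\ge2$. Deleting these biases changes the function uniformly by $o(1)$. The resulting network $\psi_\varepsilon$ has $Q\le\delta^2P$ and

$$[\psi_\varepsilon]_m=C^{(m-s)/2}p_m+o(1),\qquad m\le s.$$

After correction, its leading term is $p_s^*$. Hence $\Gamma_{\mathcal B}(p_s^*)\le\liminf\delta^2P$.

Every bias-free function has realizations with arbitrarily small $Q$: multiply $W_2,\dots,W_L$ by a small $t>0$, and $W_1$ by $t^{1-L}$. Lemma B.3 therefore gives

$$\Gamma_{\mathcal B}(p+r)=\Gamma_{\mathcal B}(p)\qquad(p\in\mathcal P_s,\ r\in\mathcal A_{s-1}).\tag{C.1}$$

Since $p_s^*-q\in\mathcal A_{s-1}$, this case follows.

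*Case $\mathcal D=\mathcal A_s$.* The bias-free function $\psi_\varepsilon=C^{-s/2}f_{\theta^0}$ has a realization with penalty at most $\delta^2P$. By homogeneity and (B.2), it differs uniformly from $C^{-(s+1)/2}g$ by $O(C^{-1/2})$. Its coefficients of degree at most $s$ thus tend to zero. Its coefficient of degree $s+1$ tends to $p_{s+1}^*$, which equals $q$ by Lemma B.2. The correction step finishes the proof. □

*Proof of Theorem 5.1.* The lower bound in (a) is Lemma C.1, applied along a subsequence attaining the lower limit when that limit is finite. For the upper bound, choose profiles whose costs approach $\Gamma(q_*)$ and diagonalize in (B.4)–(B.5). Adding a recovery sequence for $Y_{<s}$ costs only $O(C^{(s-1)/L})$.

For (b), let $E(r)=\|F(r-q_*)\|^2+\tau\Gamma(r)$. Applying (a) to the target $Y_{<s}+F(r)$ gives

$$\limsup2\inf J_\varepsilon\le\|Y-Y_{\le s}\|^2+\inf_{\mathcal D}E.\tag{C.2}$$

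Near-minimizers have $P=O(C^{s/L})$, so their predictions are precompact. Let a subsequence converge to $N^*\in\mathcal E_{\le s}$, whose projection onto $F(\mathcal D)$ is $F(q)$. Along it, Lemma C.1 and orthogonality give

$$\liminf2J_\varepsilon(\theta_\varepsilon)\ge\|Y-Y_{\le s}\|^2+\|N^*-Y_{<s}-F(q)\|^2+E(q).$$

Comparison with (C.2) shows that $N^*=Y_{<s}+F(q)$ and that $q$ minimizes $E$. It also shows that $2\inf J_\varepsilon$ converges to the right side of (C.2). For any minimizer $q$, the recovery sequence supplied by (a) is therefore near-minimizing. □

### C.2 The cubic constant

*Proof of Theorem 5.2. Lower bound.* Let $f$ be any network with $b_2=\dots=b_L=0$, and write $\Delta[f]_3=6u\cdot z$. Identity (1) at $m=1$ says that $\mathbb E[\mathcal If(Z)Z]=-6u$.

By (B.1), $\mathcal If$ is a sum over paths from $b_1$ to the output. Each term is the product of the parameters on the path, multiplied by a gate in $\{0,1\}$. Between any two inputs, a gate changes by at most one. With entrywise absolute values in the middle expression, it follows that, almost everywhere,

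$$|\mathcal If(z)-\mathcal If(-z)|\le|W_L|\cdots|W_2|\,|b_1|\le\|b_1\|_2\prod_{j\ge2}\|W_j\|_{\rm F}\le(Q/L)^{L/2}.$$

Choose a unit vector $e$ with $u=|u|e$. By the symmetry of $Z$,

$$6|u|=\tfrac12\big|\mathbb E[(\mathcal If(Z)-\mathcal If(-Z))\,e\cdot Z]\big|\le\frac{(Q/L)^{L/2}}{\sqrt{2\pi}}.\tag{C.3}$$

Equivalently, $Q\ge L(72\pi|u|^2)^{1/L}$.

*Upper bound.* Write $t=e\cdot z$ for a unit vector $e$, and for $R>0$ let

$$g_R=\tfrac12\big[(Rt-1)_+-(-Rt-1)_+\big].$$

This function is odd, and $\mathcal Ig_R=-\frac12\operatorname{sign}(t)\mathbf 1_{|t|>1/R}$. Identity (1) gives $[g_R]_3=\phi(1/R)t^3/6$.

Realize the nonnegative function $g_R+R|t|$ using the first-layer units

$$(Rt-1)_+,\quad(-Rt-1)_+,\quad(R't)_+,\quad(-R't)_+$$

and $W_2=(\frac12,-\frac12,R/R',R/R')$. Any further layers have the scalar weight $1$, which transmits a nonnegative signal unchanged. The $L$ numbers $\|b_1\|_2,\|W_2\|_{\rm F},\dots,\|W_L\|_{\rm F}$ have product $(1+4R^2/R'^2)^{1/2}$. Rescale $(W_1,b_1),W_2,\dots,W_L$ by positive factors with product one so that these numbers become equal. Then $Q\to L$ as $R'\to\infty$.

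Subtract the bias-free function $R|t|+[g_R]_1$, at arbitrarily small $Q$-cost. The result has leading term $[g_R]_3$. Scaling and letting $R\to\infty$ gives

$$\Gamma_{\mathcal B}\big(a(e\cdot z)^3\big)\le L(72\pi a^2)^{1/L}.\tag{C.4}$$

If $\Delta q=6u\cdot z$ and $u=|u|e$, then $q-|u|(e\cdot z)^3$ is harmonic. It lies in $\mathcal A_2$ when $L\ge3$ and vanishes when $d=1$. Equations (C.1), (C.3), and (C.4) prove (6).

*Depth two.* Addition and (C.4) give $\Gamma_{\mathcal B}(q)\le12\sqrt{2\pi}\|q\|_*$. Conversely, $Q$ is a sum over hidden units. Unit $i$ is a ridge function, so its cubic coefficient has the form $a_i(e_i\cdot z)^3$ with $|e_i|=1$. By (C.3), applied to that unit alone, it contributes at least $12\sqrt{2\pi}|a_i|$ to $Q$. Summing gives the reverse inequality. □

*Proof of Corollary 5.3.* Apply Theorem 5.1 with $\mathcal D=\mathcal B_3=\mathcal T_3$. Parametrize $q\in\mathcal T_3$ by $\Delta q=6u'\cdot z$. Then $q=\frac3{d+2}|z|^2u'\cdot z$ and $\|q\|^2=\frac{18}{d+2}|u'|^2$. The penalty depends only on $|u'|$, so every minimizer has $u'=mu$ with $m\ge0$. Problem (5) becomes

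$$\min_{m\ge0}\ (1-m)^2+\nu m^{2/L}.$$

A positive $m$ improves on zero exactly when $\nu<(2-m)m^{1-2/L}$. The right side has maximum $\nu_L$ over $m\ge0$, attained only at $m_L$. This settles $\nu\ge\nu_L$.

For $\nu<\nu_L$, a minimizer is positive and solves $L(1-m)m^{1-2/L}=\nu$. On $[0,1]$, the left side increases up to $m_L/2$ and then decreases to zero, taking the value $\nu_L$ at $m_L$. The only positive local minimum is the root on the decreasing branch, which lies in $(m_L,1)$. □

## D THE LAW FOR FOURIER LAYERS

We use $U,V,c,Z_\varepsilon$ from Appendix A.1 and write $\mathbb E_U=\mathbb E[\,\cdot\mid U]$. Translations act separately on $U$ and $V$ and preserve their laws. Hence $\mathbb E_U$ preserves equivariance.

### D.1 A barrier that is uniform in width

*Proof of Theorem 6.1(a).* We compare (7) with two auxiliary recursions. The first replaces the input of each spectral term by its conditional mean. The second also removes the biases and the retained input modes:

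$$\begin{aligned}\tilde v_0&=X_\varepsilon,&\tilde v_j&=\sigma_j(W_j\tilde v_{j-1}+R_j\mathbb E_U\tilde v_{j-1}+b_j),\\ v_0^0&=V_\varepsilon,&v_j^0&=\sigma_j(W_jv_{j-1}^0+R_j\mathbb E_Uv_{j-1}^0).\end{aligned}$$

By induction, $\tilde v_j$ is equivariant and $\tilde v_j(x)$ is a function of $(x,U,Z_\varepsilon(x))$. Also, $v_j^0(x)$ is a function of $Z_\varepsilon(x)$ alone, because its spectral input is a deterministic constant field.

Both $W_j$ and $R_j$ have operator norm at most $M$ on $L^2$, and $\mathbb E_U$ is a contraction. Since $\|U_\varepsilon\|\le K$, induction gives

$$\|v_j^0\|\le KM^j\sqrt c,\qquad\|\tilde v_j-v_j^0\|\le KM^j.$$

The first Hermite component of $v_j^0$ is $A_jV_\varepsilon$ for a deterministic matrix $A_j$. Bessel's inequality gives $\|A_j\|_{\rm F}\le KM^j$. Define

$$e_j=\tilde v_j-\mathbb E_U\tilde v_j-A_jV_\varepsilon=(1-\mathbb E_U)(\tilde v_j-v_j^0)+\big(v_j^0-\mathbb E_Uv_j^0-A_jV_\varepsilon\big).$$

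The first summand has rank at least one and norm at most $KM^j$. The second has rank at least two and norm at most $KM^j\sqrt c$. Applying Lemma A.1 to each gives

$$\|Se_j\|^2+\sup_k\mathbb E|\hat e_j(k)|^2\le KM^{2j}/c.\tag{D.1}$$

The field $A_{j-1}V_\varepsilon$ has no modes in $\Lambda$, so $R_j(\tilde v_{j-1}-\mathbb E_U\tilde v_{j-1})=R_je_{j-1}$. Because $\Lambda$ is finite, (D.1) yields

$$\|v_j-\tilde v_j\|\le2M\|v_{j-1}-\tilde v_{j-1}\|+KM^jc^{-1/2}.$$

Starting from $v_0=\tilde v_0$, we obtain $\|v_L-\tilde v_L\|\le KM^Lc^{-1/2}$. Finally,

$$Sv_L=\big[S\mathbb E_U\tilde v_L+SA_LV\big]+SA_L(V_\varepsilon-V)+Se_L+S(v_L-\tilde v_L).$$

The bracket lies in $\mathcal G_\Lambda$. Since $\|S(V_\varepsilon-V)\|\le K\varepsilon^2\le KC^{-1/2}$, each remaining term has norm at most $KM^LC^{-1/2}$. □

### D.2 Reading the unretained modes

Let $\xi(x)$ list the real and imaginary parts of $\hat X_i(k)e^{ik\cdot x}$ over all channels and all $k\in\Lambda$. A spectral layer computes $\xi$ exactly from $X_\varepsilon$ with bounded weights. The same is true of $V_\varepsilon=X_\varepsilon-U_\varepsilon$.

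For $t(x)=b+w\cdot\xi(x)$, pair the distribution $V_i$ with the smooth function $\Phi(t)$:

$$\eta_{i,b,w}=V_i(\Phi(t)).$$

These random variables are invariant under translations of $X$.

**Lemma D.1 (The features determine the field).** *The vector $\xi(0)$ and the variables $\eta_{i,b,w}$ generate $\sigma(X)$, up to null sets.*

*Proof.* For each $X\in\Omega$, the map $w\mapsto\eta_{i,b,w}$ is smooth. Its derivatives are limits of finite differences, so they are measurable for the generated $\sigma$-field. At $w=0$, the derivatives of order $r$ are $\Phi^{(r)}(b)V_i(\chi)$, where $\chi$ ranges over the degree-$r$ monomials in $\xi(\cdot)$. Choose $b$ with $\Phi^{(r)}(b)\ne0$.

Given $m\notin\Lambda$, write $-m=k_1+\dots+k_r$ with $k_j\in\Lambda$. A complex linear combination of the derivatives gives

$$V_i\Big(\prod_j\hat X_1(k_j)e^{ik_j\cdot x}\Big)=\hat X_i(m)\prod_j\hat X_1(k_j).$$

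The last product is determined by $\xi(0)$ and is almost surely nonzero. Every Fourier coefficient of $X$ is therefore measurable. □

**Lemma D.2 (Two units compute a feature).** *In $L^2(\Omega)$,*

$$\eta^\varepsilon_{i,b,w}:=\frac{\sqrt c}2\int\big[(t+Z_{\varepsilon,i})_+-(t-Z_{\varepsilon,i})_+\big]d\mu\longrightarrow\eta_{i,b,w}.$$

*Proof.* For fixed $t$, the function $z\mapsto\frac12[(t+z)_+-(t-z)_+]$ is odd and bounded in absolute value by $|z|$. Its first Hermite component is $\Phi(t)z$. Therefore

$$\eta^\varepsilon_{i,b,w}=V_{\varepsilon,i}(\Phi(t))+\sqrt c\,\hat g(0),$$

where $g$ has rank at least three and $\|g\|\le1$. By Lemma A.1, the second term is $O(c^{-1})$ in $L^2$. Conditioning on $U$ and using $|\Phi|\le1$ gives

$$\mathbb E\big|(V_{\varepsilon,i}-V_i)(\Phi(t))\big|^2\le\sup_k\frac{(1-e^{-\varepsilon^2|k|^2/2})^2}{1+|k|^2}\longrightarrow0.\qquad\square$$

**Lemma D.3 (Dense recoverable sets).** *For $L\ge2$, each element of a dense subset of $\mathcal G_\Lambda$ is recovered with $P=O(1)$. For $L\ge3$, each element of a dense subset of $\mathbb H_{\rm eq}$ is recovered with $P=O(C^{1/L})$.*

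*Proof.* The operator $S$ is self-adjoint and injective. It preserves $\mathbb H_{\rm eq}$ and its $U$-measurable subspace, so it has dense range in each. Moreover, $y\mapsto y(X(\cdot+x))$ is an isometry from $L^2(\Omega)$ onto $\mathbb H_{\rm eq}$.

By (H), the fields $S[\psi(\xi(\cdot))+a\cdot V]$, with $\psi$ a shallow ReLU network, are thus dense in $\mathcal G_\Lambda$. One hidden layer with bounded parameters computes $\psi(\xi)+a\cdot V_\varepsilon$. Padding proves the first claim.

For the second, let $\zeta(x)=(\xi(x),\eta)$, where $\eta$ is a finite list of features. By Lemma D.1, functions of such finite vectors $\zeta(0)$ are dense in $L^2(\Omega)$. By (H) and the translation invariance of $\eta$, the fields

$$S\psi(\zeta(\cdot)),\qquad\psi(\zeta)=\sum_ra_r(w_r\cdot\zeta+\beta_r)_+,$$

are dense in $\mathbb H_{\rm eq}$. Fix one of them, and put $\zeta_\varepsilon=(\xi,\eta^\varepsilon)$.

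Let the first hidden layer contain $(\pm\xi)_+$ and the pairs $(t\pm Z_{\varepsilon,i})_+$ for the chosen features. The mode $0$ of the second layer takes their spatial averages. That layer can therefore compute the units

$$c^{-1/2}(w_r\cdot\zeta_\varepsilon+\beta_r)_+$$

with bounded weights and with biases $c^{-1/2}\beta_r$. After padding, the network outputs $c^{-1/2}\psi(\zeta_\varepsilon)$ and has no later biases.

Now scale the output by $\sqrt c$. All weights and the first bias become $O(c^{1/(2L)})$. The second bias becomes $O(c^{1/L-1/2})$. Hence $P=O(C^{1/L})$. Since $\psi$ is Lipschitz, Lemma D.2 gives $S\psi(\zeta_\varepsilon)\to S\psi(\zeta)$. □

### D.3 Selection

*Proof of Theorem 6.1(b) and (c).* Both sufficiency claims in (b) follow from Lemmas D.3 and A.2(ii). Suppose $Y\notin\mathcal G_\Lambda$ and a near-minimizing sequence recovers $Y$. Then (8) forces $\liminf C^{-1/L}P>0$, and Lemma A.2(i) gives $\lambda_\varepsilon C^{1/L}\to0$.

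In (c), near-minimizers have $P=o(C^{1/L})$. By (8), their distance to $\mathcal G_\Lambda$ tends to zero. Apply Lemma A.2(ii) with $\mathcal V=\mathcal G_\Lambda$. □

*Proof of Corollary 6.2.* The field $F(p)$ lies in the Gaussian chaos of degree $n\ge2$, so it is orthogonal to every $S(a\cdot V)$. Its projection onto $\mathcal G_\Lambda$ is therefore $\mathbb E_UF(p)$. Conditioning a Wick product on $U$ replaces each factor by its conditional mean (Janson, 1997). Letting the cutoff vanish gives $\mathbb E_UF(p)=S{:}p(U){:}$.

The squared norm of this field is $\|p\|^2$ times the sum (A.1) restricted to $\Lambda^n$. That is strictly less than $\|F(p)\|^2$, so $F(p)\notin\mathcal G_\Lambda$. □

*Proof of Proposition 6.3.* For (a), channel networks recover $Y$ with $P=O(C^{3/2})$, which proves sufficiency.

For necessity, let $Y'=\lim S{:}p(V_\varepsilon){:}=\mathbb E[Y\mid V]$. Restricting (A.1) to modes outside $\Lambda$ shows that $\langle Y,Y'\rangle=\|Y'\|^2>0$. The prediction is $N_{\varepsilon,\theta}=(W_2+R_2)Sv_1+b_2$, where

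$$v_1=\big(W_1V_\varepsilon+(W_1+R_1)U_\varepsilon+b_1\big)_+.$$

Conditionally on $U$, only the third Hermite component of $v_1$ contributes to $\langle N_{\varepsilon,\theta},Y'\rangle$. The field $(W_1V_\varepsilon)_+$ has no such component and differs from $v_1$ by at most $KM$ in norm. Lemma A.1 gives

$$|\langle N_{\varepsilon,\theta},Y'\rangle|\le KM^2c^{-3/2}.$$

Recovery thus requires $\liminf C^{-3/2}P>0$, and Lemma A.2(i) proves necessity.

For (b), the union of the spaces $\mathcal G_\Lambda$ over finite $\Lambda$ is dense in $\mathbb H_{\rm eq}$. Each fixed $\Lambda$ is eventually contained in $\Lambda_\varepsilon$. The first claim of Lemma D.3 then recovers a dense subset of $\mathbb H_{\rm eq}$ at bounded cost, and Lemma A.2(ii) applies. □

## E CLOSEST RELATED WORK

From Anonymous (2026) we take the model, the scaling argument in Lemma A.2(i), the comparison with a bias-free network, and recovery by a rescaled profile. That paper finds a harmonic projection for shallow networks with cubic activation, where harmonic cubics have bounded cost. For ReLU networks, Theorem 4.1 gives them a diverging cost of their own. Its Appendix F.2 contains a one-sided estimate with the constant $6\sqrt{2\pi}$ for scalar shallow networks. Theorem 5.2 shows that this constant is attained and that it governs every depth.

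The path expansion behind (C.3) is that of Neyshabur et al. (2015). Boursier & Flammarion (2023) compute the univariate shallow cost with penalized biases, and Nakhleh & Nowak (2026) compare univariate path norms across depths up to a constant factor. Ongie & Parhi (2026) develop the subadditivity and $2/L$-homogeneity of deep representation costs. The absence of higher odd harmonics in shallow bias-free networks is classical (see Bach, 2017).

The scalar minimization in Corollary 5.3 is the known thresholding rule of an $\ell^p$ penalty (Knight & Fu, 2000). Ziyin & Ueda (2022) find the corresponding first-order transition in deep linear networks. Our contribution there is the reduction of the ReLU problem to this rule, with its exact coefficient.

Encoding an input by spatial averages of nonlinear features is the idea of Lanthaler et al. (2023), who use positional encodings. Appendix D.2 uses the retained random modes in that role and tracks the parameter cost for distribution-valued inputs. Bound (8) shows that the resulting exponent cannot be improved.
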